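\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\L}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{The failure probability of bounded controllers for fully actuated stochastic differential equations with multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $q(x,\rho)$ be the least probability with which the equation $dX+A(t)X\,dt=\sigma X\,d\beta+B(t)u\,dt$, started at $x\in\R^n$, misses the origin at time $T$ when $|u|\le\rho$. For surjective $B(t)$ and one Brownian motion we find the order of $\log q$ for every matrix $\sigma$ and every $x$. Either $q=0$ for large $\rho$, or $-\log q$ is comparable to $\rho^\gamma$, where $\gamma$ is read off the Jordan form of $\sigma$. Every rational $\gamma\ge1$ occurs. The optimal order is reached by a relay feedback in a metric that depends on $\rho$. For several Brownian motions we characterize the cases $q=0$ and $\gamma=1$, and give general bounds that are attained on cascade systems. For Lipschitz noise vanishing at the target we prove an exponential bound whose constant is sharp in the scalar linear case.
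\end{abstract}

\begin{keyword}
stochastic equation\sep exact controllability\sep relay feedback\sep bounded control\sep large deviations
\MSC[2020] 93B05\sep 93B52\sep 60H10\sep 60F10
\end{keyword}

\end{frontmatter}

\section{Introduction}

We study the controlled equation in $\R^n$
\begin{equation}\label{eq}
\begin{array}{l}
dX+A(t)X\,dt=\sum_{i=1}^d\sigma_iX\,d\beta_i+B(t)u\,dt,\quad t\in[0,T],\\[1mm]
X(0)=x,
\end{array}
\end{equation}
under the following hypotheses.
\begin{enumerate}[(i)]
\item $\sigma_1,\dots,\sigma_d\in\L(\R^n)$.
\item $A\in C([0,T];\L(\R^n))$, $B\in C([0,T];\L(\R^m,\R^n))$, and $B(t)B^*(t)\ge b^2I$ on $[0,T]$ for some $b>0$.
\item $W=(\beta_1,\dots,\beta_d)$ is a standard Brownian motion, with augmented natural filtration $(\mathcal F_t)$.
\end{enumerate}
A \emph{$\rho$-controller} is a progressively measurable process $u$ with $|u|\le\rho$. Writing $X^u$ for the corresponding solution, we set
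\[
q(x,\rho)=\inf_u\P(X^u(T)\ne0),\qquad
\rho_*(x,\Lambda)=\inf\{\rho>0:\ q(x,\rho)\le e^{-\Lambda}\},
\]
the first infimum being over all $\rho$-controllers. Thus $\rho_*$ is the amplitude needed to bring the failure probability down to $e^{-\Lambda}$.

Barbu and Tubaro \cite{BT} showed that the relay $u=-\rho\sign(B^*(t)X)$ fails with probability $O(1/\rho)$, even for Lipschitz noise vanishing at the target. Their theorem suggests the following question.

\paragraph{Problem 1} Find the true order of $\log q(x,\rho)$ as $\rho\to\infty$, and a feedback which achieves it.

\medskip
Theorem \ref{main} solves this problem for $d=1$. The order does not depend on $A$, $B$ or $T$, and is determined by the position of $x$ relative to the Jordan blocks of the noise matrix. For $d\ge2$, Theorem \ref{several} decides when failure can be avoided altogether and when its probability is exactly exponential in $\rho$. In the remaining cases the decay is faster than exponential. There we give bounds rather than a general formula, and we compute the exact order for cascades in Theorem \ref{cascade}. Lipschitz noise is treated in Theorem \ref{lip}.

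The closest earlier work is \cite{BT}, together with the sliding mode estimates of \cite{BBT}, which are also of order $1/\rho$. For controllers subject to moment conditions we refer to \cite{BQT,WYYY}, and to the recent classification of mean square controllability by L\"u and Wang \cite{LW}. Those works impose no pointwise bound on $u$. Under (ii), the variation of constants argument of \cite[Theorem 3.2]{WYYY} gives a null controller with moments of all orders, and truncating it shows that $q$ decays faster than any power of $\rho$. For $n=1$ the problem reduces to the lower tail of an exponential functional of Brownian motion \cite{Y}. We know of no earlier determination of the order of $\log q$ in higher dimension.

Three ideas used below come from elsewhere. Rescaled quadratic forms are classical in the bounded control of chains of integrators \cite{K}; here the chain is formed by the noise matrix instead of the drift. Regarding the noise as an opponent who pays the Cameron--Martin energy is the viewpoint of risk-sensitive escape problems \cite{DM}. The flag in Section 4 is the one associated with distal linear groups \cite{CG}.

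\section{The main result}

Let $d=1$ and $\sigma=\sigma_1$. The real Jordan form gives a decomposition into $\sigma$-invariant subspaces
\begin{equation}\label{jordan}
\R^n=H\oplus E_1\oplus\dots\oplus E_r .
\end{equation}
Here $H$ corresponds to the eigenvalues with nonzero real part. Each $E_\nu$ is one Jordan block, of size $k_\nu$, with eigenvalue $\mathrm i\omega_\nu$, $\omega_\nu\in\R$. We identify $E_\nu$ with $\R^{k_\nu}$ if $\omega_\nu=0$ and with $\mathbb C^{k_\nu}$ otherwise, so that
\[
\sigma|_{E_\nu}=\mathrm i\omega_\nu+J,\qquad J(z_1,\dots,z_k)=(z_2,\dots,z_k,0).
\]
Let $x_H$ and $x_{\nu,j}$ be the components of $x$, and put
\begin{equation}\label{norm}
\|x\|_\Lambda=\Lambda|x_H|+\sum_{\nu=1}^r\sum_{j=1}^{k_\nu}\Lambda^{\frac{j-1}{k_\nu+1}}\,|x_{\nu,j}| .
\end{equation}

For a symmetric positive definite matrix $P$, the \emph{relay in the metric $P$} is
\begin{equation}\label{relay}
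u(t)=-\rho\sign(B^*(t)PX(t))\ \text{ for }t<\tau,\qquad u(t)=0\ \text{ for }t\ge\tau,
\end{equation}
where $\sign v=v/|v|$ and $\tau=\inf\{t:X(t)=0\}$, with $\inf\emptyset=\infty$. By (ii) this feedback is bounded and locally Lipschitz away from the origin. The closed loop equation therefore has a unique strong solution up to the limit of the entrance times into the balls $\{|z|\le\eps\}$, $\eps\to0$. Extending $u$ by zero gives a $\rho$-controller. By continuity its solution vanishes at that limit time, if the limit is at most $T$, and it stays at zero afterwards.

\begin{Theorem}\label{main}
Assume {\rm(i)--(iii)} with $d=1$. There are $c,C>0$ such that
\begin{equation}\label{two}
c\,\|x\|_\Lambda\le\rho_*(x,\Lambda)\le C\,\|x\|_\Lambda,\qquad x\in\R^n,\ \Lambda\ge1 .
\end{equation}
Moreover, there are matrices $P_\Lambda$, depending only on $\sigma$ and $\Lambda$, such that the relay in the metric $P_\Lambda$ satisfies $\P(\tau>T)\le e^{-\Lambda}$ whenever $\rho\ge C\|x\|_\Lambda$.
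\end{Theorem}

To express this in terms of $q$, fix $x$ and set
\[
\gamma(x)=\begin{cases}
1&\text{if }x_H\ne0,\\[1mm]
\min\Big\{\dfrac{k_\nu+1}{j-1}:\ j\ge2,\ x_{\nu,j}\ne0\Big\}&\text{if }x_H=0,
\end{cases}
\]
with $\min\emptyset=\infty$. Since $q$ is nonincreasing in $\rho$, \eqref{two} shows that $q(x,\rho)=0$ for large $\rho$ if $\gamma(x)=\infty$. Otherwise
\begin{equation}\label{rate}
\exp(-C_x\rho^{\gamma(x)})\le q(x,\rho)\le\exp(-c_x\rho^{\gamma(x)})\quad\text{for large }\rho .
\end{equation}
Every rational number $\gamma\ge1$ occurs. At the top of a nilpotent block of size $2,3,4,\dots$ the exponent is $3,2,\frac53,\dots$

The exponent depends on the whole block, including the part in which $x$ has no component. Take $A=0$, $B=I$ and $\sigma=J$. For $n=2$ and $x=(0,1)$ we have $\gamma=3$, while for $n=3$ and $x=(0,1,0)$ we have $\gamma=4$. Yet the first system is the restriction of the second to the plane $\{X_3=0\}$, which contains both $x$ and the target. A controller of optimal order must leave that plane.

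The idea behind $P_\Lambda$ is that a small change in the last row of $J$ turns the shear $e^{sJ}$ into a rotation. In the metric preserved by this rotation, the noise changes the norm of $X$ only where the relay acts strongly through the last coordinate. For the lower bound, we let the Brownian motion make a long excursion in a time too short for any controller to respond.

Throughout, $|\cdot|$ is the Euclidean norm or the operator norm. The constants $c,C>0$ may change from line to line and never depend on $x$, $\rho$, $\Lambda$ or the controller. A linear change of the state variable preserves (i)--(iii) and the form of \eqref{relay}, so we may choose the scalar product of $\R^n$ freely.

\section{Proof of Theorem \ref{main}}

We use three propositions, valid for every $d$. The first is a criterion for a good metric.

\begin{Proposition}\label{metric}
Let $\R^n=\bigoplus_\alpha F_\alpha$ be an orthogonal decomposition, let $Q$ be symmetric positive definite, and let $K,\Lambda\ge1$. Let $D$ act on $F_\alpha$ as multiplication by $a_\alpha\ge1$. Suppose that the matrices $\hat\sigma_i=D\sigma_iD^{-1}$ satisfy $|\hat\sigma_i|\le K$ and
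\begin{equation}\label{crit}
|\langle p,\hat\sigma_iQp\rangle|\le K|p|\sum_\alpha\Big(\frac{a_\alpha}{\Lambda}\Big)^{1/2}|p_\alpha|,\qquad p\in\R^n .
\end{equation}
Then the relay in the metric $P=DQ^{-1}D$ satisfies $\P(\tau>T)\le e^{-\Lambda}$ whenever $\rho\ge C|Dx|$. The constant $C$ depends only on $Q$, $K$, $A$, $B$, $d$ and $T$.
\end{Proposition}

The second says that a state of size much larger than $\rho$ is hard to bring back.

\begin{Proposition}\label{far}
There is $R\ge1$ such that, for every $\rho$-controller, the time $\vartheta=\inf\{t:|X(t)|\ge R\rho\}$ satisfies $\P(X(T)\ne0)\ge\frac12\P(\vartheta\le T)$.
\end{Proposition}

We fix this $R$. A \emph{path of length $\ell$} is a solution $g:[0,\ell]\to\L(\R^n)$ of
\begin{equation}\label{path}
g'(s)=\sum_{i=1}^dw_i(s)\sigma_ig(s),\qquad g(0)=I,
\end{equation}
with $w$ piecewise constant and $|w|\le1$. The third proposition estimates the probability that the noise drags the state along such a path.

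\begin{Proposition}\label{push}
For all $K\ge1$ and $\eps>0$ there is $\delta\in(0,T]$ with the following property. Let $N(z)=|Sz|$ for some matrix $S$, let $M>0$, and let $g$ be a path of length $\ell$ such that, for all $z$, $i$ and $s$,
\begin{equation}\label{pushhyp}
N(z)\le M|z|,\qquad N(\sigma_iz)\le KN(z),\qquad N(g(s)^{\pm1}z)\le KN(z).
\end{equation}
Let $0<h\le\delta\min\{1,N(x)/(M\rho)\}$. Then, for every $\rho$-controller,
\[
\P\big(\vartheta\le h\ \text{ or }\ N(X(h)-g(\ell)x)\le\eps N(x)\big)\ge\tfrac14e^{-\ell^2/h}.
\]
The same holds on any interval $[t,t+h]\subset[0,T]$, conditionally on $\mathcal F_t$, with $X(t)$ in place of $x$.
\end{Proposition}

We first deduce the theorem and then prove the propositions. Choose the scalar product so that the components in \eqref{jordan} are orthogonal and the Jordan coordinates are orthonormal. On a complex block we use the real part of the Hermitian product.

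\medskip\noindent\emph{The upper bound.}
Consider a block of size $k$, and let $e_k$ be its last basis vector. Choose $v\in\R^k$ so that the companion matrix $J-e_kv^*$ has simple eigenvalues on the imaginary axis. This matrix equals $S\Omega S^{-1}$ with $S$ real and $\Omega$ skew-symmetric. Put $Q_k=SS^*$. Then $(J-e_kv^*)Q_k=S\Omega S^*$ is skew-symmetric, and so
\begin{equation}\label{Qk}
|\langle p,JQ_kp\rangle|\le C|p|\,|p_k| .
\end{equation}
On a complex block we also have $\langle p,\mathrm i\omega Q_kp\rangle=0$.

Let $\ell=\Lambda^{1/(k+1)}$ and give the $j$th coordinate the weight $a_j=\ell^{j-1}$. On this block
\[
D\sigma D^{-1}=\mathrm i\omega+\ell^{-1}J,\qquad \ell^{-1}=(a_k/\Lambda)^{1/2},
\]
so \eqref{Qk} gives \eqref{crit} with $Q=Q_k$. On $H$ take $Q=I$ and the weight $\Lambda$, for which \eqref{crit} is immediate. Taking direct sums, we obtain $Q$ and $D$ which satisfy the hypotheses of Proposition \ref{metric}, with $Q$ and $K$ independent of $\Lambda$. Since $|Dx|\le\|x\|_\Lambda$, the matrix $P_\Lambda=DQ^{-1}D$ has the required property.

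\medskip\noindent\emph{The lower bound.}
Let $\varphi$ be a fixed seminorm and $\theta\ge0$. To prove $\rho_*(x,\Lambda)\ge c\Lambda^\theta\varphi(x)$ for all $\Lambda\ge1$, it suffices to find $C_1$ such that, for large $\Lambda$ and every $\rho$-controller,
\begin{equation}\label{escape}
\Lambda^\theta\varphi(x)\ge C_1\rho\quad\Longrightarrow\quad\P(\vartheta\le T)\ge e^{-C_1\Lambda}.
\end{equation}
Indeed, Proposition \ref{far} then gives $\rho_*(x,(C_1+1)\Lambda)\ge\Lambda^\theta\varphi(x)/C_1$ for large $\Lambda$. Since $\frac12>e^{-1}$, it also gives $\rho_*(x,\Lambda)\ge|x|/R$ for all $\Lambda\ge1$, which covers bounded $\Lambda$. We verify \eqref{escape} for each term of \eqref{norm}.

For a block $E_\nu$ of size $k$, let $\ell=\Lambda^{1/(k+1)}$ and
\[
N(z)^2=\sum_{j=1}^k\ell^{2(j-1)}|z_{\nu,j}|^2,\qquad M=\ell^{k-1}.
\]
In the coordinates $\ell^{j-1}z_{\nu,j}$, the map $e^{w\ell\sigma}$ is $e^{\mathrm i\omega w\ell}e^{wJ}$. Hence the paths $g(s)=e^{ws\sigma}$, $0\le s\le\ell$, with constant $w\in[0,1]$ satisfy \eqref{pushhyp} with $K$ independent of $\Lambda$. All norms on the polynomials of degree less than $k$ are equivalent, so
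\begin{equation}\label{poly}
\max_{0\le w\le1}|(e^{w\ell\sigma}x)_{\nu,1}|
=\max_{0\le w\le1}\Big|\sum_{j=1}^k\frac{w^{j-1}}{(j-1)!}\,\ell^{j-1}x_{\nu,j}\Big|\ge c_0N(x)
\end{equation}
with $c_0\in(0,1]$. Suppose $N(x)\ge2R\rho/c_0$. Apply Proposition \ref{push} with a maximizing $w$, with $\eps=c_0/2$ and with $h=\delta/M$. Both alternatives there imply $\vartheta\le h$, and $\ell^2/h=\Lambda/\delta$. This proves \eqref{escape} for the terms belonging to $E_\nu$.

For the term $\Lambda|x_H|$ we prove a statement valid for every $d$. Let $V$ be invariant under all $\sigma_i$, and put $N(z)=\dist(z,V)$. Suppose that, for every $z\notin V$, the numbers $N(gz)$ are unbounded as $g$ ranges over the endpoints of paths. We claim that
\begin{equation}\label{expo}
\rho_*(x,\Lambda)\ge c\,\Lambda\dist(x,V).
\end{equation}
This applies to $V=\bigoplus_\nu E_\nu$, because no nonzero orbit $\{e^{s\sigma}z:s\in\R\}$ in $H$ is bounded.

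By compactness of the unit sphere of $\R^n/V$, there are finitely many paths, of a common length $\ell_0$, such that every $z$ satisfies $N(g(\ell_0)z)\ge3N(z)$ for one of them. They satisfy \eqref{pushhyp} with $M=1$ and a common $K$. Let $\delta$ correspond to $\eps=1$, and put $\delta'=\min\{\delta,T/2\}/R$.

Suppose $N(x)\ge\rho/\Lambda$. Apply Proposition \ref{push} on consecutive intervals of lengths $h_j=\delta'2^j/\Lambda$, for those $j\ge0$ with $2^j<R\Lambda$. The total length is at most $T$. If $N(X)\ge2^j\rho/\Lambda$ at the start of the $j$th interval, then, with conditional probability at least $\frac14e^{-\ell_0^2/h_j}$, either $\vartheta$ has occurred by its end or $N(X)$ has doubled. Hence
\[
\P(\vartheta\le T)\ge\prod_{j:\,2^j<R\Lambda}\tfrac14\exp\big(-2^{-j}\ell_0^2\Lambda/\delta'\big)\ge e^{-C\Lambda}.
\]
This proves \eqref{expo} and completes the proof of Theorem \ref{main}. \qed

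\begin{proof}[Proof of Proposition \ref{metric}]
Let $N(z)=\langle Pz,z\rangle^{1/2}$ and $p=Q^{-1}Dz$. The quantities $N(z)$, $|p|$ and $|Dz|$ are comparable. Also $Pz=Dp$ and $\langle Pz,\sigma_iz\rangle=\langle p,\hat\sigma_iQp\rangle$. Since $\sum_\alpha a_\alpha|p_\alpha|^2\le|p|\,|Dp|$, the hypotheses give
\begin{equation}\label{three}
|z|\le CN(z),\quad N(\sigma_iz)\le CN(z),\quad\langle Pz,\sigma_iz\rangle^2\le\frac C\Lambda|Pz|\,N(z)^3 .
\end{equation}
We may assume $x\neq 0$. For $t<\tau$ put $\xi=|PX|/N(X)$. From $N(z)^2\le|Pz|\,|z|$ we get $\xi\ge c$.

Let $Z(t)=N(X(t))+\delta\rho t/T$, with $\delta>0$ to be chosen. By It\^o's formula, (ii) and \eqref{three}, the drift of $Z$ is at most
\[
-\frac{\rho|B^*PX|+\langle PX,AX\rangle}{N(X)}+\sum_i\frac{N(\sigma_iX)^2}{2N(X)}+\frac{\delta\rho}T
\le\big(-b\rho+CN(X)+C\delta\rho\big)\xi ,
\]
and
\[
\frac{d\langle Z\rangle}{dt}=\sum_i\frac{\langle PX,\sigma_iX\rangle^2}{N(X)^2}\le\frac C\Lambda N(X)^2\,\xi .
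\]
Put $\mu=2\Lambda/(\delta\rho)$. As long as $Z\le\delta\rho$, the drift of $e^{\mu Z}$ is therefore at most $\mu e^{\mu Z}(-b+C\delta)\rho\,\xi$. Fix $\delta$ so that $C\delta\le b$.

Suppose $N(x)\le\delta\rho/2$. Then $e^{\mu Z}$, stopped at $\tau\wedge T$ or when $Z$ reaches $\delta\rho$, is a bounded supermartingale. On $\{\tau>T\}$ we have $Z(T)>\delta\rho$, so the level $\delta\rho$ is reached. Consequently
\[
\P(\tau>T)\le e^{\mu(N(x)-\delta\rho)}\le e^{-\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{far}]
Let $\Phi$ be the fundamental matrix of \eqref{eq} with $u=0$. If $\vartheta\le T$ and $X(T)=0$, variation of constants gives
\[
R\rho\le|X(\vartheta)|\le C\rho\int_\vartheta^T|\Phi(\vartheta)\Phi(t)^{-1}|\,dt .
\]
For $t\ge\vartheta$ the matrix under the integral solves a linear It\^o equation with bounded coefficients, starting from $I$. The conditional expectation of the integral given $\mathcal F_\vartheta$ is thus bounded independently of $R$. Markov's inequality gives $\P(X(T)=0\mid\mathcal F_\vartheta)\le C/R$ on $\{\vartheta\le T\}$, and we take $R$ large.
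\end{proof}

\begin{proof}[Proof of Proposition \ref{push}]
Put $v=(Bu-AX)\mathbf 1_{\{t<\vartheta\}}$, so that $|v|\le C\rho$. Let $X'$ solve
\[
dX'=v\,dt+\sum_i\sigma_iX'\,d\beta_i,\qquad X'(0)=x .
\]
Then $X'=X$ up to time $\vartheta$. Let $\widetilde\P$ be the Cameron--Martin measure on $\mathcal F_h$ under which
$\widetilde W(t)=W(t)-\int_0^{\ell t/h}w(s)\,ds$
is a Brownian motion. Its density satisfies $\E(d\widetilde\P/d\P)^2\le e^{\ell^2/h}$.

With $g_t=g(\ell t/h)$ and $Y=g_t^{-1}X'$, we have
\[
dY=g_t^{-1}v\,dt+\sum_ig_t^{-1}\sigma_ig_tY\,d\widetilde\beta_i .
\]
For $\delta\le1$, \eqref{pushhyp}, the It\^o isometry and Gronwall's lemma give
\[
\widetilde\E\,N(Y(h)-x)^2\le C_K\big(M^2\rho^2h^2+hN(x)^2\big)\le2C_K\,\delta N(x)^2 .
\]
Thus, for $\delta$ small, the event $F=\{N(X'(h)-g(\ell)x)\le\eps N(x)\}$ has $\widetilde\P(F)\ge\frac12$. By the Cauchy--Schwarz inequality, $\P(F)\ge\frac14e^{-\ell^2/h}$. The event in the statement contains $F$.

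Only the suprema of $|A|$ and $|B|$ were used. The conditional version follows by fixing the Brownian path up to time $t$, after which $u$ is a $\rho$-controller for the shifted Brownian motion.
\end{proof}

\begin{Remark}
The Euclidean relay of \cite{BT} does not reach the optimal order in general. Take $n=4$, $A=0$, $B=I$, $\sigma=J$ and $x=e_4$, so that $\gamma(x)=\frac53$. Let $\Gamma(t)=\exp(\beta(t)J-\frac t2J^2)$. For $P=I$ the closed loop solution before $\tau$ is
\[
X(t)=\Big(1-\rho\int_0^t\frac{ds}{|\Gamma(s)x|}\Big)\Gamma(t)x .
\]
The first and last coordinates of $\Gamma(t)x$ are $(\beta^3-3t\beta)/6$ and $1$. Hence $|\Gamma x|\ge c(1+|\beta|^3)$ on $[0,T]$. Let $f(t)=(1+\kappa\rho t)^{2/5}-1$. If $\sup|\beta-f|\le1$, the integral above is at most $C/(\kappa\rho)$, so $\tau>T$ for a large fixed $\kappa$. The Cameron--Martin formula and symmetry give the standard inequality
\begin{equation}\label{CM}
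\P\big(\sup_{[0,T]}|\beta-f|\le\eps\big)\ge\exp\Big(-\frac12\int_0^T|f'|^2dt\Big)\,\P\big(\sup_{[0,T]}|\beta|\le\eps\big).
\end{equation}
As $\int_0^T|f'|^2dt\le \kappa\rho$, this relay fails with probability at least $ce^{-C\rho}$.
\end{Remark}

\begin{Remark}
A target $y$ with $\sigma_iy=0$ for all $i$ is reduced to the origin by replacing $X$ with $X-y$ and $u$ with $u-B^*(BB^*)^{-1}Ay$. The required amplitude changes by at most $C|y|$, so \eqref{rate} holds with $\gamma(x-y)$.
\end{Remark}

\section{The case of several Brownian motions}

Let $G_\ell$ be the set of endpoints of the paths \eqref{path} of length $\ell$. These sets increase with $\ell$ and satisfy $G_\ell^{-1}=G_\ell$ and $G_\ell G_{\ell'}\subset G_{\ell+\ell'}$. Their union $G$ is a group. Define
\[
V_0=\{0\},\qquad V_j=\Big\{z:\ \sup_{g\in G}\dist(gz,V_{j-1})<\infty\Big\}.
\]
These are increasing subspaces, invariant under $G$ and hence under each $\sigma_i$. Let $k$ be the first index with $V_{k+1}=V_k$. Put $F_j=V_j\cap V_{j-1}^\perp$ for $1\le j\le k$ and $F_\infty=V_k^\perp$, and denote the corresponding components of $x$ by $x_j$ and $x_\infty$.

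\begin{Theorem}\label{several}
Assume {\rm(i)--(iii)}.
\begin{enumerate}[\rm(a)]
\item If $x\in V_1$, some $\rho$-controller with $\rho\le C|x|$ steers $x$ to the origin with probability one. If $x\notin V_1$, then $q(x,\rho)>0$ for every $\rho$.
\item For all $x$ and $\Lambda\ge1$,
\begin{equation}\label{upper}
c\,\Lambda|x_\infty|\le\rho_*(x,\Lambda)\le C\Big(\Lambda|x_\infty|+\sum_{j=1}^k\Lambda^{1-(2/3)^{j-1}}|x_j|\Big),
\end{equation}
and the upper bound is achieved by a relay \eqref{relay}.
\item If $V_k=\R^n$, then for all $x$ and $\Lambda\ge1$,
\begin{equation}\label{lower}
\rho_*(x,\Lambda)\ge c\sum_{j=1}^k\Lambda^{\frac{j-1}{k+1}}|x_j| .
\end{equation}
\end{enumerate}
\end{Theorem}

In particular, $-\log q(x,\rho)$ is comparable to $\rho$ if and only if $x\notin V_k$. For $x\in V_j$, $2\le j\le k$, it grows at least like $\rho^{3^{j-1}/(3^{j-1}-2^{j-1})}$. If $V_2=\R^n$, the bounds match and the exponent is $3$ for every $x\notin V_1$.

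\begin{proof}
The elements of $G$ and the $\sigma_i$ are block upper triangular with respect to $F_1,\dots,F_k,F_\infty$. The group induced by $G$ on $V_j/V_{j-1}$ is bounded, so it preserves a scalar product. We change the scalar product inside each $F_j$ accordingly. For $j\le k$ the diagonal blocks $g_{jj}$ are then orthogonal, and those of the $\sigma_i$ are skew-symmetric.

(a) Let $x\in V_1$ and $d\Gamma=\sum_i\sigma_i\Gamma\,d\beta_i$, $\Gamma(0)=I$. By skew-symmetry, $d|\Gamma x|^2=\sum_i|\sigma_i\Gamma x|^2dt$, so $|\Gamma x|\le C|x|$ almost surely. The process $X=(1-t/T)\Gamma x$ solves \eqref{eq} with the bounded controller $u=B^*(BB^*)^{-1}(AX-\Gamma x/T)$.

If $x\notin V_1$, choose $g\in G$ with $|gx|\ge R\rho+|x|$. Propositions \ref{push} and \ref{far}, with $N=|\cdot|$ and $\eps=1$, give $q(x,\rho)>0$.

(b) The lower bound is \eqref{expo} with $V=V_k$. For the upper bound take $Q=I$, $a_\infty=\Lambda$ and $a_j=\Lambda^{1-(2/3)^{j-1}}$. The weights increase, so the $\hat\sigma_i$ are bounded, and
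\[
a_{j-1}/a_j=(a_j/\Lambda)^{1/2},\qquad 2\le j\le k .
\]
The skew-symmetric diagonal blocks do not contribute to $\langle p,\hat\sigma_ip\rangle$. The other blocks in column $j\le k$ contribute at most $C(a_{j-1}/a_j)|p|\,|p_j|$, and the last column at most $C|p|\,|p_\infty|$. Hence \eqref{crit} holds, and Proposition \ref{metric} applies.

(c) For $\ell\ge1$ let $D_\ell$ be multiplication by $\ell^{j-1}$ on $F_j$. Each $D_\ell\sigma_iD_\ell^{-1}$ is skew-symmetric up to an error $O(1/\ell)$. By Gronwall's lemma,
\begin{equation}\label{growth}
|D_\ell gD_\ell^{-1}|\le C,\quad\text{and so}\quad|g_{ij}|\le C\ell^{j-i},\qquad g\in G_{k\ell}.
\end{equation}
We show that this growth is actually achieved.

\emph{Step 1.} For $2\le j\le k$ and all large $\ell$,
\begin{equation}\label{linear}
\sup_{g\in G_\ell}|g_{j-1,j}z|\ge c\,\ell|z|,\qquad z\in F_j .
\end{equation}
Fix $z\ne0$. Write $U_g=g_{j-1,j-1}$ and $U'_g=g_{jj}$. Let $F$ be the span of $\{U'_gz:g\in G\}$, and let $\chi(g)$ be the restriction of $U_g^{-1}g_{j-1,j}$ to $F$. Then
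\begin{equation}\label{cocycle}
\chi(fg)=\chi(g)+U_g^{-1}\chi(f)U'_g .
\end{equation}
The function $\chi$ is unbounded on $G$, because $z\notin V_{j-1}$.

The pairs $(U_g,U_g')$ form a totally bounded group. So there is a finite set $\Sigma\subset G$ such that, for every $g$, some $f\in\Sigma$ brings both $U_{fg}$ and $U'_{fg}$ within $\frac18$ of the identity. Choose $g_*\in G$ with $|\chi(g_*)|>4\max_\Sigma|\chi|$. Define $g_0=I$ and $g_{r+1}=f_rg_*g_r$, where $f_r\in\Sigma$ is chosen in this way for $g_*g_r$. By \eqref{cocycle},
\[
|\chi(g_{r+1})-\chi(g_r)-\chi(g_*)|\le\tfrac12|\chi(g_*)| .
\]
Thus $|\chi(g_r)|\ge\frac r2|\chi(g_*)|$, while $g_r$ is the endpoint of a path of length $O(r)$.

Finitely many vectors $U'_fz$ span $F$. By \eqref{cocycle}, the maximum of $|\chi(g_rf)z|$ over these $f$ grows at least linearly in $r$. Therefore the seminorms $\ell^{-1}\sup_{g\in G_\ell}|g_{j-1,j}z|$ have a positive lower limit at every $z\ne0$. They are uniformly Lipschitz by \eqref{growth}, and compactness of the unit sphere gives \eqref{linear}.

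\emph{Step 2.} Write $\hat g=D_\ell gD_\ell^{-1}$ and $z_{\ge j}=(z_j,\dots,z_k)$. We prove by downward induction on $j$ that, for large $\ell$,
\begin{equation}\label{induct}
\sup_{g\in G_{(k-j)\ell}}|(\hat gz)_j|\ge c\,|z_{\ge j}|,\qquad z\in\R^n .
\end{equation}
This is trivial for $j=k$. Suppose it holds for some $j\ge2$, and choose $z'=\hat gz$ with $|z'_j|\ge c|z_{\ge j}|$. By \eqref{growth} and triangularity, $|z'_{\ge j}|\le C|z_{\ge j}|$. For fixed $\eta\in(0,1)$ and large $\ell$, apply \eqref{linear} and \eqref{growth} with $\eta\ell$ in place of $\ell$. They give $f\in G_{\eta\ell}$ with
\[
|(\hat fz')_{j-1}|+|z'_{j-1}|\ge c\eta|z_j'|-C\eta^2|z'_{\ge j}| .
\]
For small $\eta$ the right side is at least a constant multiple of $|z_{\ge j}|$. One of the three elements $I$, $g$, $fg$ then gives \eqref{induct} for $j-1$.

\emph{Step 3.} Let $\ell=\Lambda^{1/(k+1)}$, $N(z)=|D_\ell z|$ and $M=\ell^{k-1}$. For large $\Lambda$, \eqref{induct} with $j=1$ provides a path of length $k\ell$ whose endpoint satisfies $|gx|\ge c_0N(x)$, with $c_0\in(0,1]$. By \eqref{growth} it satisfies \eqref{pushhyp} with $K$ independent of $\Lambda$. If $N(x)\ge2R\rho/c_0$, Proposition \ref{push} with $\eps=c_0/2$ and $h=\delta/M$ yields $\P(\vartheta\le T)\ge\frac14e^{-k^2\Lambda/\delta}$. This is \eqref{escape} for each term of \eqref{lower}.
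\end{proof}

\section{An example}

Both \eqref{upper} and \eqref{lower} are attained within the following family. Let $n_1,\dots,n_d\ge1$ be integers, and put $r_0=1$, $r_i=r_{i-1}+n_i$ and $n=r_d$. Define
\begin{equation}\label{casc}
(\sigma_iz)_j=\begin{cases}z_{j+1}&\text{if }r_{i-1}\le j<r_i,\\0&\text{otherwise.}\end{cases}
\end{equation}
Each coordinate is then the volatility of the preceding one. The first $n_1$ links of this cascade are driven by $\beta_1$, the next $n_2$ by $\beta_2$, and so on. Set
\[
\pi_0=1,\qquad\pi_i=\prod_{l=1}^i\frac2{n_l+2},\qquad\ell_i=\Lambda^{\pi_i/2},
\]
and define weights by $a_1=1$ and $a_{j+1}=\ell_ia_j$ for $r_{i-1}\le j<r_i$. Since $\pi_{i-1}=(1+n_i/2)\pi_i$, we have
\begin{equation}\label{weights}
a_{r_i}=\Lambda^{1-\pi_i},\qquad\ell_i^2a_{r_i}=\Lambda .
\end{equation}

\begin{Theorem}\label{cascade}
Assume {\rm(ii)}, {\rm(iii)} and \eqref{casc}. Then, for all $x$ and $\Lambda\ge1$,
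\[
c\sum_{j=1}^na_j|x_j|\le\rho_*(x,\Lambda)\le C\sum_{j=1}^na_j|x_j| .
\]
In particular, if $x_n\ne0$, then \eqref{rate} holds with the exponent
\[
\gamma=\Big(1-\prod_{i=1}^d\frac2{n_i+2}\Big)^{-1}.
\]
\end{Theorem}

\begin{proof}
With $D=\operatorname{diag}(a_j)$ we have $\hat\sigma_i=\sigma_i/\ell_i$. Let $Q^{(i)}$ be the matrix $Q_{n_i+1}$ of \eqref{Qk}, placed on the coordinates $r_{i-1},\dots,r_i$ and extended by zero. The sum $Q=\sum_iQ^{(i)}$ is positive definite. We have $\sigma_iQ^{(l)}=0$ unless $l\in\{i,i+1\}$, and $Q^{(i+1)}p$ depends only on the $p_j$ with $j\ge r_i$. Together with \eqref{Qk}, this gives
\[
|\langle p,\hat\sigma_iQp\rangle|\le C\ell_i^{-1}|p|\sum_{j\ge r_i}|p_j| .
\]
By \eqref{weights}, $\ell_i^{-1}\le(a_j/\Lambda)^{1/2}$ for $j\ge r_i$. The upper bound now follows from Proposition \ref{metric}.

For the lower bound, put
\[
N_i(z)^2=\sum_{j\ge r_{i-1}}\ell_i^{2(\min\{j,r_i\}-r_{i-1})}z_j^2,\qquad M_i=\ell_i^{n_i}=a_{r_i}/a_{r_{i-1}} .
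\]
Then $N_i(\sigma_lz)\le N_i(z)$ for all $l$, and $N_i(\sigma_iz)\le N_i(z)/\ell_i$.

If $(gz)_{r_i}=0$ for all $g\in G$, repeated differentiation along paths shows that $z_{\ge r_i}=0$. By compactness, there is therefore a path of bounded length whose endpoint $g$ satisfies $|(gz)_{r_i}|\ge c|z_{\ge r_i}|$. The coordinates $r_{i-1},\dots,r_i$ then account for a fixed fraction of $N_i(gz)$, and $N_i(gz)$ is comparable to $N_i(z)$. Continue the path by $e^{ws\sigma_i}$, $0\le s\le\ell_i$, with $w$ chosen as in \eqref{poly}. The resulting path has length at most $C\ell_i$ and satisfies \eqref{pushhyp} for $N_i$ and $M_i$, with $K$ independent of $\Lambda$. Its endpoint $g'$ satisfies $|(g'z)_{r_{i-1}}|\ge c_0N_i(z)$, with $c_0\in(0,1]$.

Put $R_i=R(2/c_0)^i$, and suppose that at some deterministic time
\begin{equation}\label{stage}
a_{r_{i-1}}N_i(X)\ge R_i\rho .
\end{equation}
Apply Proposition \ref{push} with $\eps=c_0/2$ and $h=\delta/a_{r_i}$, where $\delta\le T/d$. By \eqref{weights}, with conditional probability at least $e^{-C\Lambda}$, after time $h$ either $\vartheta$ has occurred or
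\[
a_{r_{i-1}}|X_{r_{i-1}}|\ge R_{i-1}\rho .
\]
For $i\ge2$ this inequality implies \eqref{stage} with $i-1$ in place of $i$. For $i=1$ it implies $|X|\ge R\rho$. So \eqref{stage} at time zero gives $\P(\vartheta\le T)\ge e^{-C\Lambda}$. Since $a_j|x_j|\le a_{r_{i-1}}N_i(x)$ for $r_{i-1}\le j\le r_i$, we obtain \eqref{escape} for every term $a_j|x_j|$.
\end{proof}

\begin{Remark}
For all these systems $V_j$ is spanned by the first $j$ basis vectors, since $e^{s\sigma_i}z$ is a polynomial in $s$. The case $d=1$ attains \eqref{lower}, and the case $n_1=\dots=n_d=1$ attains the upper bound in \eqref{upper}. Neither bound can therefore be improved in terms of the flag $(V_j)$ alone. For $n=3$ and $x_3\ne0$, the exponent is $2$ when both links share one Brownian motion, and $\frac95$ when their noises are independent.
\end{Remark}

\section{Lipschitz noise}

We return to the setting of \cite{BT}. Replace the noise in \eqref{eq} by $\sigma(X)\,dW$, where $\sigma:\R^n\to\L(\R^d,\R^n)$ is Lipschitz and $|\sigma(z)|\le L|z-y|$ for a target $y$ and some $L>0$. Apply the relay $u=-\rho\sign(B^*(t)(X-y))$ up to the hitting time $\tau$ of $y$.

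\begin{Theorem}\label{lip}
Assume {\rm(ii)} and {\rm(iii)}. For $x\ne y$,
\begin{equation}\label{lipbound}
\limsup_{\rho\to\infty}\frac1\rho\log\P(\tau>T)\le-\frac{2b}{L^2|x-y|}.
\end{equation}
If $n=m=d=1$, $A=0$, $B=b$, $y=0$ and $\sigma(z)=Lz$, then $\rho^{-1}\log q(x,\rho)$ converges to the right side of \eqref{lipbound}.
\end{Theorem}

\begin{proof}
Fix $\eps\in(0,1)$ and let $Z=|X-y|+\delta\rho t/T$. Before $\tau$ we have $d\langle Z\rangle\le L^2Z^2dt$, and the drift of $Z$ is at most $-b\rho+C(|y|+Z)+\delta\rho/T$. For small $\delta$ and large $\rho$, this is at most $-(1-\eps)b\rho$ as long as $Z\le\delta\rho$.

Let $\mu=2(1-\eps)b\rho/L^2$ and $\psi(r)=e^{-\mu/r}$. Since $\psi'>0$ and $r^2\psi''\le\mu\psi'$, the process $\psi(Z)$, stopped as in the proof of Proposition \ref{metric}, is a supermartingale. Hence
\[
\P(\tau>T)\le\exp\Big(-\frac\mu{|x-y|}+\frac\mu{\delta\rho}\Big).
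\]
Letting $\rho\to\infty$ and then $\eps\to0$ gives \eqref{lipbound}.

In the scalar case, $X(T)=\Gamma(T)\big(x+b\int_0^T\Gamma^{-1}u\,dt\big)$ with $\Gamma(t)=e^{L\beta(t)-L^2t/2}$. Every $\rho$-controller thus fails on the event $\int_0^T\Gamma^{-1}dt<|x|/(b\rho)$. Put
\[
s=e^{-2L\eps}\frac{|x|}{b\rho},\qquad f(t)=\frac2L\log\Big(1+\frac ts\Big).
\]
If $\sup|\beta-f|\le\eps$ and $\rho$ is large, then
\[
\int_0^T\Gamma^{-1}dt\le e^{L\eps}\int_0^T\frac{e^{L^2t/2}}{(1+t/s)^2}\,dt=e^{L\eps}s\,(1+o(1))<\frac{|x|}{b\rho}.
\]
Since $\frac12\int_0^T|f'|^2dt\le2/(L^2s)$, inequality \eqref{CM} gives
\[
\liminf_{\rho\to\infty}\frac1\rho\log q(x,\rho)\ge-\frac{2b\,e^{2L\eps}}{L^2|x|}.
\]
It remains to let $\eps\to0$.
\end{proof}

\section{Conclusion}

For fully actuated linear equations with one Brownian motion, the amplitude needed for a failure probability $e^{-\Lambda}$ is given, up to constants, by the norm \eqref{norm}. A relay in a suitable metric achieves it, while the Euclidean relay in general does not. With several Brownian motions, the flag $(V_j)$ identifies the states which a bounded controller can steer with probability one, and those for which the failure probability is exactly exponential in $\rho$. The cascades show that the flag does not determine the exponents in between. A formula for these exponents for arbitrary $\sigma_1,\dots,\sigma_d$, and the case where $B$ is not surjective, are not obtained here.

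\end{document}
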